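# Unsure Beyond Proof: Sharp Limits on Verifying Uncertainty with a Functional Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Lagrange multipliers (Berrada et al., 2021) verify, with no duality gap, any specification that is an expectation over the output of a stochastic network. Two standard measures of uncertainty, predictive entropy and mutual information, are not expectations. We determine how much of them one functional Lagrangian dual can certify, when the multipliers are unrestricted and the output subproblem ranges over all distributions on the output box.

The original dual certifies no mutual information at all, so we strengthen it by letting the multipliers see $m$ independent replicas of the network. With $d$ classes, the gap is then at most $\log(1+2d/m^2)$. We prove that this is optimal up to a constant factor for all large $d$ and all $m\le\exp(d^{1/10})$. We also construct a network with fewer than $3d$ hidden ReLUs and one random bias whose uncertainty is at least $0.99\log d$ throughout an $\ell_1$ ball, while no multipliers on $m$ replicas certify more than $2\log m+O(1)$.

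## 1 Introduction

Stochastic networks are often deployed because their predictions disagree on unfamiliar inputs. A formal guarantee should say that this disagreement survives every allowed perturbation of the input.

Berrada et al. (2021) formulate verification for an arbitrary functional of the output distribution. Their dual is always sound, and their Theorem 1 shows that it is tight when the functional is an expectation. They propose richer multipliers as the route to stronger guarantees. We ask how far this route leads when the functional measures uncertainty.

A multiplier sees a single forward pass, which cannot exhibit disagreement. The natural repair is to apply the framework to several copies of the network, as Berrada et al. do with two copies to express a calibration property (their Appendix A). Our main contributions are:

- We observe that with one copy the dual certifies only aleatoric uncertainty (Theorem 1). With $m$ copies, explicit multipliers leave a gap of at most $\log(1+2d/m^2)$ (Theorem 2).
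- We construct a small network with nearly maximal uncertainty, of which only $2\log m+O(1)$ nats can be certified (Theorem 3).
- We show that $\Theta(\sqrt{d/\varepsilon})$ copies are necessary and sufficient for a worst-case gap of $\varepsilon$, for large $d$ and $\exp(-d^{1/10})\le\varepsilon\le1$ (Theorem 4).

The lower bounds are the main results. They concern a single dual, use no complexity assumption, and hold when every inner problem is solved exactly.

## 2 Uncertainty Specifications

### 2.1 Notation

A network $\phi$ has $K$ independent stochastic layers $x_{k+1}\sim\pi_k(x_k)$, and $\phi(x)$ denotes the law of its logits $y\in\mathbb R^d$, where $d\ge2$. We write $\mathrm{sm}$ for the softmax and $\Delta_d$ for the probability simplex. Logarithms are natural, $h(x)=-x\log x$, and $H(p)=\sum_i h(p_i)$. The Chebyshev polynomial of degree $m$ is $T_m$.

### 2.2 Problem Formulation

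For a law $\rho$ on logits, the predictive entropy and the mutual information (Houlsby et al., 2011) are

$$U_{\rm tot}(\rho)=H\big(\mathbb E_\rho\,\mathrm{sm}(y)\big),\qquad U_{\rm epi}(\rho)=U_{\rm tot}(\rho)-\mathbb E_\rho H(\mathrm{sm}(y)).$$

The subtracted term is the aleatoric uncertainty. Statements about $U$ apply to both measures.

**Definition 1 (Uncertainty verification).** Given $\phi$ and an input set $\mathcal I$, certify a lower bound on $\mathrm{OPT}=\inf_{x\in\mathcal I}U(\phi(x))$.

This is the problem of Berrada et al. with the specification $\psi=\tau-U$ and Dirac input distributions. We reverse their signs so that certificates are lower bounds.

## 3 The Replicated Functional Lagrangian

### 3.1 General Framework

**Assumptions.** We are given bounded boxes $\mathcal X_k$ such that $\mathcal I\subseteq\mathcal X_0$ and $\pi_k$ maps $\mathcal X_k$ into $\mathcal X_{k+1}$. The output subproblem ranges over all laws on $\mathcal X_K$, as in Appendix B and the final-layer computation of Berrada et al. Their main text also mentions restricting it to reachable laws, but that subproblem contains the original verification problem.

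**Replicated Dual.** Run $m$ copies of $\phi$ on the same input with independent randomness. For bounded measurable $\lambda_k:\mathcal X_k^m\to\mathbb R$, define

$$g_m(\lambda)=\inf_{x\in\mathcal I}\mathbb E_{\pi_0(x)^{\otimes m}}\lambda_1+\sum_{k=1}^{K-1}\inf_{\mathbf x\in\mathcal X_k^m}\Big(\mathbb E_{\pi_k^{\otimes m}(\mathbf x)}\lambda_{k+1}-\lambda_k(\mathbf x)\Big)+\inf_{\rho\in\mathcal P(\mathcal X_K)}\Big(U(\rho)-\mathbb E_{\rho^{\otimes m}}\lambda_K\Big).$$

Let $\mathrm{CERT}_m=\sup_\lambda g_m(\lambda)$. The case $m=1$ is the original dual.

Call a bounded measurable $c:\mathcal X_K^m\to\mathbb R$ *admissible* if $\mathbb E_{\rho^{\otimes m}}c\le U(\rho)$ for every law $\rho$ on $\mathcal X_K$.

**Lemma 1.** $\displaystyle \mathrm{CERT}_m=\sup_{c\text{ admissible}}\ \inf_{x\in\mathcal I}\mathbb E_{\phi(x)^{\otimes m}}c\ \le\ \mathrm{OPT}.$

*Proof.* Telescoping along a forward pass shows that the terms of $g_m$ other than the last sum to at most $\inf_x\mathbb E_{\phi(x)^{\otimes m}}\lambda_K$. The backward recursion $\lambda_k(\mathbf x)=\mathbb E_{\pi_k^{\otimes m}(\mathbf x)}\lambda_{k+1}$ of Berrada et al. gives equality. Adding a constant to $\lambda_K$ does not change $g_m$, so we may make the last term zero, and then $\lambda_K$ is admissible. Conversely, the last term is nonnegative for every admissible $\lambda_K$. ∎

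**Theorem 1.** For every network, $\mathrm{CERT}_1=0$ for $U_{\rm epi}$, and $\mathrm{CERT}_1=\inf_{x\in\mathcal I}\mathbb E_{\phi(x)}H(\mathrm{sm}(y))$ for $U_{\rm tot}$.

*Proof.* Admissibility at Dirac laws forces $c(y)\le U(\delta_y)$. The choice $c(y)=U(\delta_y)$ is admissible because $H$ is concave. ∎

### 3.2 Main Results

Replicas reduce the gap at a rate that does not depend on the architecture.

**Theorem 2.** For every network and every $m\ge1$, we have $\mathrm{OPT}-\mathrm{CERT}_m\le\log(1+2d/m^2)$.

Appendix A gives an explicit output multiplier that achieves this.

**Example.** Take $d=1000$ and $m=100$. The mutual information of the empirical distribution of the replicas is at most $\log100\approx4.6$, out of a possible $6.9$. Theorem 2 loses less than $0.19$.

Our first lower bound is a single network that is hard for every $m$.

**Theorem 3.** Let $d\ge2$ and $0<\eta<1/4$. There is a ReLU network with two hidden layers, $3d-2$ hidden units and one random parameter, a uniform bias, such that on the unit $\ell_1$ ball

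$$\mathrm{OPT}\ge(1-4\eta)\log d,\qquad\mathrm{CERT}_m\le2\log m+\log(80/\eta^3)\quad\text{for all }m\ge1.$$

This holds for every valid choice of the boxes $\mathcal X_k$.

Let $\Gamma(m,d)$ be the supremum of $\mathrm{OPT}-\mathrm{CERT}_m$ over verification problems with $d$ classes.

**Theorem 4.** There are absolute constants $c_0,d_0>0$ such that, for $d\ge d_0$ and $1\le m\le\exp(d^{1/10})$,

$$c_0\log(1+d/m^2)\le\Gamma(m,d)\le\log(1+2d/m^2).$$

Moreover, $\Gamma(m,d)\ge\log(d/m^2)-3\log\log d-9$ for all $d\ge55$ and $m\ge1$.

Consequently, for large $d$ and $\exp(-d^{1/10})\le\varepsilon\le1$, the least $m$ with $\Gamma(m,d)\le\varepsilon$ is $\Theta(\sqrt{d/\varepsilon})$. Theorems 3 and 4 are proved in Appendices D and E.

### 3.3 Bounds for Specific Certificates

**One Polynomial Inequality.** On our networks, an expectation over $m$ replicas is a polynomial of degree at most $m$ on the simplex. Theorem 3 follows because such a polynomial cannot separate nearly uniform distributions from sparse ones, even by its sign.

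**Proposition 1.** Let $m\ge1$, $d\ge2$ and $0<\eta<1/4$. Define

$$A=\Big\{p\in\Delta_d:\ p_i\ge\tfrac{1-4\eta}{d}\ \ \forall i\Big\},\qquad B=\Big\{p\in\Delta_d:\ p_i=0\text{ or }p_i\ge\tfrac{\eta^3}{70m^2}\ \ \forall i\Big\}.$$

A polynomial of degree at most $m$ that is nonnegative on $A$ and nonpositive on $B$ vanishes on $\Delta_d$. Hence there are priors on $A$ and on $B$ under which $m$ i.i.d. labels have exactly the same law.

The proof, in Appendix C, smooths the polynomial with two noise distributions that have equal moments. The sign conditions force the smoothed polynomial to be very small. A dimension-free estimate shows that smoothing cannot shrink a nonzero polynomial that much.

**Many Linear Inequalities.** One could instead verify many expectation specifications on a single copy and combine them. A standard sampling argument (Appendix F) shows that this gains little in the worst case.

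**Proposition 2.** For $d\ge3$ and $0<\eta<1/4$, there is a network, of size exponential in $d$, with $\mathrm{OPT}\ge(1-\eta)\log(d/2)$ and the following property. Any $M\ge1$ inequalities $\mathbb E_\rho c_j\ge0$ that hold for all reachable output laws also hold for some law with $U(\rho)\le\log(6\eta^{-2}\log(2M))$.

## 4 Related Work

**Verification of Probabilistic Specifications.** Wicker et al. (2020) bound safety probabilities of Bayesian networks, and Adams et al. (2023) bound their expected outputs by dynamic programming. Theorem 1 is an instance of the classical fact that Lagrangian duality sees only a convex envelope. We know of no earlier analysis of the replicated dual.

**Entropy Estimation.** Coordinatewise polynomial approximation of entropy with error $O(d/m^2)$ is known, as are lower bounds from product priors with matching moments (Paninski, 2003; Jiao et al., 2015; Wu and Yang, 2016). Theorem 2 is a one-sided form of that approximation with an explicit constant. McAllester and Stratos (2020) prove logarithmic ceilings for high-confidence lower bounds computed from samples. Such statistical bounds do not apply here, since a multiplier is integrated exactly and may have arbitrarily large variance.

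**Polynomial Lower Bounds.** The closest work is by Bun, Kothari and Thaler (2018). They prove $\tilde\Omega(\sqrt N)$ bounded-error degree for image size testing and entropy approximation on lists of length $N$. For sign-representation, Bun and Thaler (2019) obtain $\tilde\Omega(\sqrt N)$ for surjectivity without a gap; see also Sherstov and Wu (2019). Bouland et al. (2017) obtain $\tilde\Omega(N^{1/4})$ for a gap problem with statistical zero-knowledge proofs.

From this literature we borrow interpolation at squares (Špalek, 2008) and the strategy of multiplying rapidly decaying univariate witnesses. We replace the correction of the witness by an operator estimate. Proposition 1 gives sign-representation, an arbitrarily wide gap and no logarithmic loss at the same time. Appendix C records the resulting $\Omega(\sqrt N)$ bound for lists.

## 5 Conclusion

The tightness of functional multipliers does not extend from expectations to entropy or mutual information. Replication repairs this, and about $\sqrt d$ copies are necessary and sufficient for a constant gap.

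**Limitations.** Theorem 2 does not make the inner problems tractable. The hard networks are constructed rather than trained, and those for the first lower bound in Theorem 4 may be exponentially large. We do not determine the rate for $m>\exp(d^{1/10})$, or the power of combining many separate duals that each use many replicas.

# Appendix

## A Proof of Theorem 2

For $m=1$, use $\mathrm{CERT}_1\ge0$ and $\mathrm{OPT}\le\log d$. For $m\ge2$ and $t>0$, let

$$r_t(x)=\frac{1+T_m(1-2x)}{1+T_m(1+2t)},\qquad\omega(t)=\frac2{1+T_m(1+2t)}.$$

Then $0\le r_t(x)\le\omega(t)\le1$ for $x\in[0,1]$. Substituting $1+2t=\cosh u$ and using $\sinh u\le\frac2m\sinh\frac{mu}2$ gives

$$\int_0^\infty\omega(t)\,dt=\frac12\int_0^\infty\frac{\sinh u}{\cosh^2(mu/2)}\,du\le\frac2{m^2}.$$

Since $r_t(-t)=1$, the integrand in

$$q(x)=x\int_0^\infty\Big(\frac{1-r_t(x)}{x+t}-\frac1{1+t}\Big)dt$$

is a polynomial in $x$ of degree at most $m-1$. The integral converges for every $x\in(0,1]$, so $q(x)=\sum_{j=1}^mq_jx^j$ is a polynomial. With $r_t$ omitted, the integral equals $-\log x$. Therefore

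$$0\le h(x)-q(x)\le x\int_0^\infty\frac{\omega(t)}{x+t}\,dt\le x\log\Big(1+\frac2{m^2x}\Big).$$

The last step holds because $1/(x+t)$ decreases in $t$, so the integral is largest when $\omega$ is the indicator of $[0,2/m^2]$. Jensen's inequality now gives, for $p\in\Delta_d$,

$$0\le H(p)-\sum_iq(p_i)\le\log(1+2d/m^2).$$

Set $c(y_1,\dots,y_m)=\sum_i\sum_jq_j\prod_{l\le j}\mathrm{sm}(y_l)_i$. Then $\mathbb E_{\rho^{\otimes m}}c=\sum_iq(p_i)$, where $p=\mathbb E_\rho\,\mathrm{sm}(y)$. For $U_{\rm epi}$, subtract $H(\mathrm{sm}(y_1))$ from $c$. Lemma 1 finishes the proof. ∎

## B Matching Moments in One Dimension

**Lemma 2.** Let $m\ge1$, $t>0$ and $0<\delta\le1/10$. Put $\beta=1/(2tm)$, $b=\delta\beta$ and $z_j=\beta j^2$ for $1\le j\le m$, and let $0<a<b$. There are random variables $X\in\{a,z_1,\dots,z_m\}$ and $Y\in\{0,b,z_1,\dots,z_m\}$ with equal moments up to order $m$ such that

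$$\mathbb E[Xe^{tX}],\ \mathbb E[Ye^{tY}]\le(1+7\delta)a,\qquad z_j\Pr[X=z_j]\le3\delta a/j^2.$$

*Proof.* Lagrange interpolation at $0,b,z_1,\dots,z_m$ gives

$$f(a)=\ell_0f(0)+\ell_*f(b)+\sum_{j=1}^m\ell_jf(z_j)$$

whenever $\deg f\le m$. Both $\ell_0$ and $\ell_*$ are positive, because $0<a<b<z_1$. Since $tb\le\delta/2$,

$$be^{tb}\ell_*=ae^{tb}\prod_j\frac{z_j-a}{z_j-b}\le\frac a{(1-\delta/2)(1-2\delta)}\le\Big(1+\frac{10\delta}3\Big)a.$$

The same upper bound holds for $ae^{ta}$. Next,

$$\prod_{i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}=2\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le2e^{-j^2/(2m)}=2e^{-tz_j}.$$

Hence

$$z_je^{tz_j}|\ell_j|\le\frac{2\delta a}{j^2-\delta}\le\frac{20\,\delta a}{9j^2},$$

and these terms sum to at most $11\delta a/3$.

Move the terms with $\ell_j<0$ to the left side of the interpolation identity. The two sides are now positive measures with the same total mass, which is at least $1$. Normalizing them gives the laws of $X$ and $Y$. ∎

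Since $e^u-1\le ue^u$, either variable $Z\in\{X,Y\}$ satisfies

$$\mathbb Ee^{rZ}-1\le r(1+7\delta)a\qquad(0\le r\le t).\tag{1}$$

In Appendices C and E, we put $n=d-1$ and identify $\Delta_d$ with $\{p\in\mathbb R_+^n:|p|\le1\}$, where $|p|=\sum_ip_i$. The vectors $\mathbf X$ and $\mathbf Y$ consist of $n$ independent copies of $X$ and $Y$. Every polynomial of degree at most $m$ has the same expectation at $\mathbf X$ and at $\mathbf Y$.

## C Proof of Proposition 1

Let $P$ satisfy the hypotheses. Put $a=(1-4\eta)/d$ and $b=\eta^3/(70m^2)$. If $a\ge b$, then $A\subseteq B$. In that case $P$ vanishes on a set with nonempty interior, so $P=0$.

Otherwise, apply Lemma 2 with

$$\delta=\eta/7,\qquad r=m/\eta,\qquad t=5r/\eta,$$

which gives the stated value of $b$. Note that $(1+7\delta)na\le1-3\eta$.

**A norm.** On polynomials of degree at most $m$ in $n$ variables, let $S_vf=f(\cdot+v)$ and $D_i=S_{e_i/r}-I$. Define

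$$\|f\|=\max_{\gamma\in\mathbb N^n,\ |\gamma|\le m}2^{|\gamma|}\,|D^\gamma f(0)|.$$

This is a norm by Newton's interpolation formula. In the induced operator norm, $\|D_i\|\le1/2$.

Newton's formula also gives $S_{ve_i}=\sum_k\binom{rv}kD_i^k$. For $u\ge0$ we have $|\binom uk|\le\binom{u+k-1}k$ and $\sum_k\binom{u+k-1}k2^{-k}=2^u$. Thus

$$\|S_{ve_i}-I\|\le e^{rv}-1\quad(v\ge0),\qquad|f(p)|\le\|S_pf\|\le e^{r|p|}\|f\|\quad(p\in\mathbb R_+^n).\tag{2}$$

Let $Q(z)=\mathbb EP(z+\mathbf X)=\mathbb EP(z+\mathbf Y)$.

**Lower bound on $Q$.** By independence, $Q=\prod_i(\mathbb ES_{X_ie_i})P$. By (1) and (2), each factor is within $\alpha=r(1+\eta)a$ of the identity. Here $\alpha\le1/2$ because $a<b$, and $n\alpha\le r$. Therefore

$$\|Q\|\ge(1-\alpha)^n\|P\|\ge e^{-2r}\|P\|.\tag{3}$$

**Upper bound on $Q$.** Fix $z=\gamma/r$ with $\gamma\in\mathbb N^n$ and $|\gamma|\le m$. Then $|z|\le\eta$, and each nonzero coordinate of $z$ is at least $1/r\ge b$.

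If $|\mathbf X|\le1-2\eta$, then $z+\mathbf X\in A$. If $|\mathbf Y|\le1-2\eta$, then $z+\mathbf Y\in B$. In both cases the implicit last coordinate is at least $\eta>b>a$.

For $\mathbf Z\in\{\mathbf X,\mathbf Y\}$, (1) gives $\mathbb Ee^{t|\mathbf Z|}\le e^{t(1-3\eta)}$. By (2),

$$\mathbb E\big[|P(z+\mathbf Z)|;\,|\mathbf Z|>1-2\eta\big]\le\|P\|\,\mathbb E\,e^{r(\eta+|\mathbf Z|)+(t-r)(|\mathbf Z|-1+2\eta)}\le e^{r-t\eta}\|P\|=e^{-4r}\|P\|.$$

The sign condition on $A$ now gives $Q(z)\ge-e^{-4r}\|P\|$, and the one on $B$ gives $Q(z)\le e^{-4r}\|P\|$.

Each $D^\gamma Q(0)$ is a combination of such values, with absolute coefficients summing to $2^{|\gamma|}$. Hence

$$\|Q\|\le4^me^{-4r}\|P\|\le e^{-3r}\|P\|.$$

Together with (3), this forces $P=0$.

**The priors.** Map $A$ and $B$ to their vectors of monomials of degree at most $m$. The convex hulls of the two images are compact. If they were disjoint, some polynomial of degree at most $m$ would be positive on $A$ and negative on $B$, which we have excluded. A common point gives two priors with equal moments up to order $m$. ∎

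**Remark (Lists).** Take $\eta=1/40$, $N=10/b$ and $d=0.9N$, so that $a=1/N$. The proof uses the sign conditions only at points of $N^{-1}\mathbb Z^d$, which are frequency vectors of lists in $[d]^N$. Averaging a degree-$m$ polynomial in the indicators $[x_i=j]$ over reorderings of the list gives a polynomial of degree at most $m$ in the frequencies (Ambainis, 2005). So for these $N$, separating surjective lists from lists with at most $0.1N$ distinct values by sign requires degree greater than $m=\Omega(\sqrt N)$.

## D Proof of Theorem 3

**Lemma 3.** Let $\mathcal V=\mathrm{conv}\{v_0,\dots,v_N\}\subseteq\Delta_d$ and $\varepsilon>0$. There is a ReLU network on the unit $\ell_1$ ball of $\mathbb R^N$, with hidden widths $N+1$ and $2(d-1)$ and one random bias, whose output laws are $\{\rho_p:p\in\mathcal V\}$. Here $p\mapsto\rho_p$ is an affine map from all of $\Delta_d$ into $\mathcal P(\mathcal X_K)$, and $|U(\rho_p)-H(p)|\le\varepsilon$. Consequently,

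$$\mathrm{OPT}\ge\min_{\mathcal V}H-\varepsilon,\qquad\mathrm{CERT}_m\le\varepsilon+\sup\Big\{\min_{\mathcal V}P:\ \deg P\le m,\ P\le H\text{ on }\Delta_d\Big\}.\tag{4}$$

*Proof.* Fix $\kappa,L>0$. The first layer computes the positive parts $(x_j)_+$. It also has a unit $\xi$ with zero weights and a bias uniform on $[0,1+(d-1)\kappa]$. As $x$ ranges over the ball, $p=v_0+\sum_j(x_j)_+(v_j-v_0)$ ranges over $\mathcal V$.

For $1\le i<d$, let $\zeta_i=p_1+\dots+p_i+(i-1)\kappa$. The remaining layers compute

$$R_i=\frac{(\xi-\zeta_i)_+-(\xi-\zeta_i-\kappa)_+}\kappa,\qquad y_i=L(R_{i-1}-R_i),$$

with $R_0=1$ and $R_d=0$. As $\xi$ increases, $y$ stays at $Le_i$ on an interval of length $p_i$, then moves linearly to $Le_{i+1}$ on an interval of length $\kappa$. Its law is therefore

$$\rho_p=\frac{\sum_ip_i\delta_{Le_i}+\kappa\sum_{i<d}\mathrm{Unif}[Le_i,Le_{i+1}]}{1+(d-1)\kappa}.$$

This formula defines a law for every $p\in\Delta_d$. All these laws have the same support, so every valid output box contains it. As $\kappa\to0$ and $L\to\infty$, $U(\rho_p)$ tends to $H(p)$ uniformly in $p$.

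If $c$ is admissible, then $P(p)=\mathbb E_{\rho_p^{\otimes m}}c-\varepsilon$ has degree at most $m$ and satisfies $P\le H$. Lemma 1 gives (4). ∎

To prove Theorem 3, take $\mathcal V=A$. Its $d$ vertices are $(1-4\eta)u+4\eta e_j$, where $u$ is uniform, so the network has $3d-2$ hidden units. Strict concavity gives $\min_AH>(1-4\eta)\log d$. Choose $\varepsilon\le0.1$ smaller than this slack. The network does not depend on $m$.

On $B$ we have $H\le\log(70m^2/\eta^3)$. Suppose $P\le H$ has degree at most $m$ and $\min_AP$ exceeds this number. Subtracting an intermediate constant makes $P$ positive on $A$ and negative on $B$, contradicting Proposition 1. Now apply (4) and $70e^{0.1}<80$. ∎

## E Proof of Theorem 4

The upper bound is Theorem 2, and the final assertion is Theorem 3 with $\eta=1/\log d$. If $d\ge m^4$, Theorem 3 with $\eta=1/16$ gives $\Gamma\ge\frac14\log d-O(1)$, which suffices.

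Assume from now on that $d<m^4$, that $\log m\le d^{1/10}$, and that $d$, hence also $m$, is large.

**Parameters.** Apply Lemma 2 with $\delta=1/10$ and $t=8m$, so that $\beta=1/(16m^2)$ and $b=\beta/10$. Set

$$a=e^{-28}\min(b,1/n),\qquad\theta=na,\qquad G=\log(b/a)\ge28,\qquad J=\lceil\log(1/a)\rceil.$$

Considering $nb\le1$ and $nb>1$ separately gives $\theta G\ge e^{-28}\log(1+nb)$. It therefore suffices to prove $\Gamma\ge\theta G/4$.

The assumptions on $d$ and $m$ give

$$\log d\le J=O(\log m),\qquad\theta\ge e^{-J},\qquad w:=\theta m^2=e^{-28}\min(n/160,m^2)=\Omega(J^{10}).\tag{5}$$

**Separation of entropies.** Let $F(p)=\sum_{i\le n}h(p_i)$, so that $F(p)\le H(p)\le F(p)+|p|$ on $\Delta_d$. Since $X,Y\le1/16$, both $F(\mathbf X)$ and $F(\mathbf Y)$ are nonnegative.

We have $\mathbb Eh(Y)\le\log(1/b)\,\mathbb EY=\log(1/b)\,\mathbb EX$, and Lemma 2 gives $\Pr[X=a]\ge1/2$. Hence

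$$\mathbb Eh(X)-\mathbb Eh(Y)\ge\mathbb E\Big[X\log\frac bX\Big]\ge\frac{aG}2-0.3\,a\sum_{j\ge1}\frac{\log(10j^2)}{j^2}\ge a\Big(\frac G2-2\Big).$$

Put $\tau=\mathbb EF(\mathbf X)-\theta$. Since $\mathbb E|\mathbf Y|\le2\theta$,

$$0\le\mathbb E\big[F(\mathbf Y)+|\mathbf Y|\big]\le\tau-\theta(G/2-5).\tag{6}$$

Also, $h(X)\le X\log(1/a)$ gives $\tau\le2\theta\log(n/\theta)\le\min(2\theta J,\frac14\log n)$.

**Concentration.** Let $W_i=h(X_i)\mathbf 1[X_i\le\beta J^2]$. By Lemma 2,

$$\mathbb Eh(X_i)-\mathbb EW_i\le0.3\,aJ\sum_{j>J}j^{-2}\le a/2,\qquad\mathbb EW_i^2\le2a\beta J^4.$$

For independent nonnegative variables, Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ give

$$\Pr\Big[\sum_i(W_i-\mathbb EW_i)\le-u\Big]\le\exp\Big(-\frac{u^2}{2\sum_i\mathbb EW_i^2}\Big).$$

Taking $u=\theta/2$ yields

$$\Pr[F(\mathbf X)<\tau]\le e^{-w/J^4}.\tag{7}$$

**The polytope.** The set $C=\{p\in\Delta_d:H(p)\ge\tau\}$ is compact and convex. It contains $o=(\frac1{2n},\dots,\frac1{2n})$, because $H(o)\ge\frac12\log n$. Let $\mathcal V\subseteq C$ be the convex hull of the finitely many segments $[p,o]\cap C$, where $p$ ranges over the supports of $\mathbf X$ and $\mathbf Y$.

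Let $P\le H$ have degree at most $m$, and put $\sigma=\min_{\mathcal V}P$. By (4), with $\varepsilon\to0$, it remains to show that

$$\sigma\le\tau-\theta G/4.$$

The right side is nonnegative by (6), so we may assume $\sigma\ge0$. Then both $P$ and $P-\sigma$ take values in $[0,J]$ on $\mathcal V$.

**Extrapolation.** We use Chebyshev's extremal inequality: if $\deg f\le m$ and $|f|\le J$ on $[s,1]$, where $0\le s<1$, then

$$|f(0)|\le J\,T_m\Big(\frac{1+s}{1-s}\Big)\le J\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^m.$$

We apply it along $p_s=(1-s)p+so$, for support points $p\notin C$. There are two cases.

*(a) $|p|>1$.* Take $s=1-1/(2|p|)$. Then $|p_s|\le1$ and all $n$ coordinates of $p_s$ are at least $1/(4n)$. By concavity, $H(p_s)\ge\frac14\log n\ge\tau$. Hence $|P(p)|$ and $|P(p)-\sigma|$ are at most $J(8|p|)^m$. For $\mathbf Z\in\{\mathbf X,\mathbf Y\}$, (1) bounds the expected contribution of these points by

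$$J\,\mathbb E\big[(8|\mathbf Z|)^m;\,|\mathbf Z|>1\big]\le J8^m\,\mathbb Ee^{t(|\mathbf Z|-1)}\le J8^me^{t(2\theta-1)}\le Je^{-m}.$$

*(b) $|p|\le1$ and $H(p)<\tau$.* Take $s=2\tau/\log n\le\min(\frac12,2\theta J)$. Concavity gives $H(p_s)\ge\tau$, so $|P(p)-\sigma|\le Je^{4m\sqrt s}$. By (7), the expected contribution of these points under $\mathbf X$ is at most

$$J\exp\big(6\sqrt{wJ}-w/J^4\big).$$

By (5), the last exponent is $-\Omega(J^6)$, and each contribution is at most $\theta/2$ when $d$ is large.

All remaining support points of $\mathbf X$ lie in $\mathcal V$, where $P\ge\sigma$. Using $P\le H$ on the simplex and then (6), we obtain

$$\sigma-\theta\le\mathbb EP(\mathbf X)=\mathbb EP(\mathbf Y)\le\tau-\theta(G/2-5)+\theta/2.$$

Thus $\sigma\le\tau-\theta(G/2-7)\le\tau-\theta G/4$. ∎

## F Proof of Proposition 2

Apply Lemma 3 to the points $(1-\eta)u_E+\eta e_i$, where $u_E$ is uniform on a set $E$ of $\lceil d/2\rceil$ labels. Strict concavity gives the bound on $\mathrm{OPT}$ for a sufficiently small $\varepsilon\le0.1$.

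On the laws $\rho_p$, each given inequality has the form $\langle v,p\rangle\ge0$. It holds for all $p$ if $v\ge0$, so assume after scaling that $\min_iv_i=-1$. Validity at the chosen points forces the $\lceil d/2\rceil$ smallest entries of $v$ to have mean at least $\eta$.

We claim that the truncated entries $\min(v_i,2)$ have overall mean at least $\eta$. If none of those smallest entries exceeds $2$, this is immediate. Otherwise at least half of the truncated entries equal $2$, and the mean is at least $1/2$.

Let $\hat p$ be the empirical distribution of $k=\lceil5\eta^{-2}\log(2M)\rceil$ independent uniform labels. Hoeffding's inequality, applied to the truncated entries, gives

$$\Pr[\langle v,\hat p\rangle<0]\le e^{-2k\eta^2/9}<1/M.$$

Some $\hat p$ therefore satisfies all $M$ inequalities, and $U(\rho_{\hat p})\le\log k+0.1\le\log(6\eta^{-2}\log(2M))$. ∎
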